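# A Simulation Converse for Fault-tolerant Quantum Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

The inverse quantum capacity of the noise lower bounds the space overhead of computations that preserve a quantum state. Can other computations be protected more cheaply? We approach this question through a simulation theorem. Consider a circuit on $N$ qubits with i.i.d. noise, arbitrary gates and noiseless classical memory. If its depth is super-linear in $N$, then it is close in diamond norm to a channel that uses only classical bits and $KN+o(N)$ noiseless qubits. Here $K$ is a single-letter function of the noise. It equals the quantum capacity $Q$ for dephasing of any strength and for erasure with probability at most $1/6$. For any qubit-to-qubit noise of infidelity $p$, it is $Q+O(p^{7/6})$. We deduce that the asymptotic overhead is at least $1/K$ for each individual quantum operation run at such depths. The same holds for each one-pass problem with classical input and output, up to polynomial changes in classical memory. For sub-exponential depth and growing gate size, overhead $1/Q$ is achievable, so the converse is exact whenever $K=Q$. The simulation saves space but need not be time-efficient.

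## 1 Introduction

Quantum computations can be protected against weak noise using a constant number of physical qubits per logical qubit [1, 2]. The smallest possible constant has been studied by reducing computation to communication. In [3, 4], it was shown that the overhead is at least $1/Q(\mathcal N)$, where $Q(\mathcal N)$ is the quantum capacity of the noise $\mathcal N$.

This reduction needs a computation from whose output an unknown quantum input can be recovered. Most algorithms have a classical input and a classical output. Even an operation on quantum inputs may need many qubits while having no quantum capacity. For such tasks, the reduction does not rule out a tailored scheme that beats $1/Q(\mathcal N)$. This limitation is pointed out in [3] and is the subject of [5].

In this paper, we take a different route. We show that a long noisy circuit can be replaced by a smaller noiseless device, whatever the circuit computes. Any lower bound on the number of noiseless qubits needed for a task then becomes a larger lower bound on the number of noisy qubits.

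### 1.1 Related Work

Fawzi et al. [3] proved the bound $1/Q(\mathcal N)$ for schemes that can implement a quantum memory. Uthirakalyani et al. [4] obtained $g/I_c(\mathcal N^{\otimes g})$ for invertible operations whose unencoded input enters gates of size $g$. Their follow-up work with Varshney [5] treats classical problems. Its bound is proportional to the number of output bits, and so it stays bounded for decision problems. Recent results on spacetime overhead [6] and on the strong converse for quantum capacity [7, 8] again concern the preservation of a quantum state.

The noiseless resources needed to simulate one layer of noise are measured by its entanglement cost [9]. This cost can be well above the capacity [10]. For erasure probability $p<1/2$, the two are $1-p$ and $1-2p$. For phase flips with probability $0.1$, they are about $0.72$ and $0.53$. Hence, simulating a single layer cannot give a tight converse.

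High powers of one fixed channel are described by its peripheral space [11, 12]. The convergence estimate in [12] needs a depth exponential in $N$ and depends on a spectral gap. We need polynomial depth and gates that change with time.

### 1.2 Our Contribution

Our main result shows that $N$ noisy qubits, operated for a super-linear number of layers, can be simulated by $K(\mathcal N)N+o(N)$ noiseless qubits and classical bits. The gates are unrestricted. We also show that $K=Q$ for dephasing and for erasure with probability at most $1/6$. For these noise models, the cost of simulating a long circuit thus falls from the entanglement cost to the capacity.

We derive converses for arbitrary quantum operations and for classical problems whose input is read once. For the noise models above, they determine the minimum overhead task by task, provided the depth is sub-exponential and the gate size may grow. For other weak qubit noise, including depolarizing noise, we do not obtain the exact value. The remaining gap is $O(p^{7/6})$, whereas $1-Q$ is of order $p\log(1/p)$ for depolarizing noise.

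The key step bounds the entanglement of formation of a state that loses little mutual information under the noise. Such a state gives an approximate quantum Markov chain. Exact chains have an algebraic decomposition [13], but approximate ones can be far from all exact ones [14]. We avoid the decomposition by comparing two canonical purifications [15]. The comparison uses the interpolation argument developed for recoverability in [16, 17].

### 1.3 Organization

Sec. 2 describes the model. Sec. 3 states the results and discusses their consequences. Sec. 4 derives the main result from an entropy inequality, which is proved in Appendices A and B. Sec. 5 lists open questions. Appendix C evaluates $K$, and Appendix D proves the corollaries.

## 2 Quantum Computation Model

All systems are finite dimensional and $\log$ is to base 2. The distance between states is half the trace norm of their difference. The distance between channels is half the diamond norm of their difference.

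The noise $\mathcal N$ maps a qubit $A$ to a system $B$ and has an isometric dilation $A\to BE$. We write $I_c(\mathcal N)$ for the maximum of $S(B)-S(E)$ over input states, and $Q(\mathcal N)=\sup_n I_c(\mathcal N^{\otimes n})/n$.

A circuit has $N$ physical qubits and a noiseless classical register $X$ of $s$ bits. Layer $l$ applies $\mathcal N^{\otimes N}$, followed by an arbitrary channel $\mathcal O_l$. This channel maps the noisy outputs and $X$ to new contents of the $N$ qubits and $X$. A circuit of depth $D$ is the channel
$$QC=\mathcal O_D\circ\mathcal N^{\otimes N}\circ\cdots\circ\mathcal O_1\circ\mathcal N^{\otimes N}.$$

This is the model of [3], with the classical memory made explicit. It allows any gate size, measurements, fresh ancillas and adaptive control. Only the qubits kept between layers are counted. A circuit is *noiseless* if $\mathcal N$ is the identity.

A channel has *width* at most $k$ if it has Kraus operators of rank at most $2^k$. Equivalently, it factors through $k$ noiseless qubits and a classical register. The register records which Kraus operator occurred, and the qubits hold its range. Composition with other channels cannot increase the width.

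### 2.1 Criteria for fault-tolerance

We use one criterion for quantum operations and one for classical problems.

**C1.** A circuit implements a channel $f$ with error $\epsilon$ if $\mathcal D\circ QC\circ\mathcal E$ is within distance $\epsilon$ of $f$, for some noiseless encoder $\mathcal E$ and decoder $\mathcal D$.

The number of logical qubits that $f$ needs is measured by $w_\epsilon(f)$, the least width of a channel within distance $\epsilon$ of $f$.

**C2.** A *streaming circuit* reads an input $z_1\cdots z_D\in\Sigma^D$ once. It starts in a fixed state, $\mathcal O_l$ may depend on $z_l$, and a final measurement gives the output. It solves a problem with error $\epsilon$ if the output is valid with probability at least $1-\epsilon$ on every allowed input.

Some restriction of this kind is necessary. A machine with unlimited classical memory and computation can store its input and needs no qubits. In the streaming setting, noiseless qubits are known to give exponential savings in space [18, 19].

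## 3 Converse by Simulation

Let $\mathcal M$ be a measurement of the qubit $A$ with a finite outcome register $M$. Define
$$\alpha(\mathcal M)=\sup_{\rho_{CA}}\big[S(M|C)-S(E|C)\big],\qquad \beta(\mathcal M)=\sup_{\rho_{CA}}\big[S(B|C)-S(M|C)\big].$$
The suprema range over all systems $C$ and all states $\rho_{CA}$. Each entropy is evaluated after the corresponding map is applied to $A$. Let
$$K(\mathcal N)=\inf_{\mathcal M}\big[\alpha(\mathcal M)+\beta(\mathcal M)\big].$$

The following proposition is the main result.

**Proposition 1.** *Let $\gamma,\eta\in(0,1]$, and put*
$$m=\Big\lceil\frac4\gamma\ln\frac2\eta\Big\rceil,\qquad \tau=m\Big\lceil\frac{32N}{\gamma^2}\Big\rceil,\qquad k=\big\lceil (K(\mathcal N)+\gamma)N+\log m+3\big\rceil .$$
*Every circuit with $N$ qubits, $s$ classical bits, noise $\mathcal N$ and depth $D\ge\tau$ is within distance $\eta$ of a channel that factors through $k$ noiseless qubits and $4N+2s$ classical bits.*

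*Proof.* See Sec. 4. ∎

For fixed $\gamma$ and $\eta$, the required depth is linear in $N$. For $\gamma=1/N$ and fixed $\eta$, depth $O(N^4)$ gives $k=KN+\log N+O(1)$. Neither the depth nor $k$ depends on $s$.

The next proposition compares $K$ with the quantum capacity. We write $h_2$ for the binary entropy.

**Proposition 2.** *For every noise, $K(\mathcal N)\ge Q(\mathcal N)$. Moreover:*

*(i) For phase flips with any probability $p$, $K=Q=1-h_2(p)$.*

*(ii) For erasure with probability $p\le1/6$, $K=Q=1-2p$.*

*(iii) For every qubit-to-qubit channel with entanglement fidelity at least $1-p$, $K\le Q+O(p^{7/6})$, with an absolute implied constant.*

*Proof.* See Appendix C. ∎

### 3.1 Space overhead of quantum operations

The first consequence removes the assumption that the operation is invertible.

**Corollary 1.** *Assume $Q(\mathcal N)>0$. Let $f_d$ be channels with $w_\epsilon(f_d)/d\to1$ for every $\epsilon\in(0,1)$. Let the depth satisfy $D/d\to\infty$ and $\log D=o(d)$. Fix $\epsilon\in(0,1)$, and let $N(d)$ be the least number of physical qubits for which C1 can be met at depth $D$, with any amount of classical memory. Then*
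$$\frac1{K(\mathcal N)}\le\liminf_{d\to\infty}\frac{N(d)}d\le\limsup_{d\to\infty}\frac{N(d)}d\le\frac1{Q(\mathcal N)}.\tag{1}$$

Unitaries on $d$ qubits satisfy the hypothesis. This is because a channel of width $k$ can produce $j$ Bell pairs with fidelity at most $2^{k-j}$.

For a different example, let $f$ erase each of $n$ qubits independently with probability $3/4$. The number of surviving qubits concentrates around $n/4$, so the same fidelity bound gives $w_\epsilon(f)=n/4+o(n)$. This operation has zero quantum capacity, and a reduction to quantum communication gives no linear bound for it. When $K=Q$, Corollary 1 shows that it needs $(1+o(1))\,n/(4Q)$ physical qubits.

### 3.2 Space overhead of classical problems

Applying Proposition 1 to consecutive parts of a computation gives the following.

**Corollary 2.** *Let $\eta\in(0,1)$. For every streaming circuit with noise $\mathcal N$, $N$ qubits and $s$ bits, there is a noiseless streaming circuit with*
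$$K(\mathcal N)N+\log N+\log\ln(2D/\eta)+O(1)\ \text{ qubits}$$
*and $O\big(s+N^4\ln(2D/\eta)\log(2|\Sigma|)\big)$ bits whose output distribution is within distance $\eta$ of the original on every input.*

Consider a family of streaming problems indexed by $d$, with $\log D=o(d)$ and $\log|\Sigma|$ polynomially bounded in $d$. We say that it *has logical width $d$* if two conditions hold.

(a) For some polynomial $s_0$, a noiseless circuit with $d$ qubits and $s_0(d)$ bits solves it with error $1/4$.

(b) For every $\theta>0$, every polynomial $s$ and all large $d$, no noiseless circuit with $(1-\theta)d$ qubits and $s(d)$ bits solves it with error $2/5$.

**Corollary 3.** *Assume $Q(\mathcal N)>0$, and take a family of logical width $d$. Fix a polynomial $s\ge s_0$. Let $N(d)$ be the least number of noisy qubits that solve it with error $1/3$ using $s(d)$ bits. Then (1) holds.*

Thus, for the noise in Proposition 2(i) and (ii), no such problem has an overhead below $1/Q$, even if its output is a single bit.

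### 3.3 Discussions

The assumption on depth cannot be dropped. At depth one, the entanglement cost of the noise is required, and Sec. 1.1 gives examples where it exceeds $K$.

The lower bounds hold for every gate size. The matching upper bounds use gates whose size grows with $d$, and we do not claim tightness for constant gate size. For unitary operations, the bounds of [3, 4] are at least as strong as ours. The gain here is in the range of computations covered.

Noise that is correlated within groups of $g$ qubits, and i.i.d. across groups, was considered in [4]. Our proofs apply with a group in place of a qubit, and $KN$ becomes $K(\mathcal N^{(g)})N/g$. Appendix C shows that $K(\mathcal N^{(g)})=I_c(\mathcal N^{(g)})$ for arbitrarily correlated dephasing. For such noise, the expression $g/I_c(\mathcal N^{(g)})$ of [4] is therefore the exact overhead in Corollaries 1 and 3.

Proposition 1 also applies to cryptography with noisy storage, as studied in [9]. Suppose an adversary holds $N$ noisy qubits during a waiting time of $\tau$ layers, with unlimited active error correction. Up to error $\eta$, it can be replaced by an adversary who holds $k$ perfect qubits during that time. This replacement does not depend on the protocol.

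## 4 Proof of Proposition 1

We first state an inequality for one layer of noise. The entanglement of formation $E_F$ of a bipartite state is the least average entanglement entropy among its decompositions into pure states. It does not increase on average under local instruments [20].

**Theorem 1.** *Let $\omega_{RA^N}$ be any state of a reference system and $N$ qubits. Let $\delta=I(R:A^N)-I(R:B^N)$ be the mutual information lost under $\mathcal N^{\otimes N}$. Then*
$$E_F(\omega_{RA^N})\le K(\mathcal N)N+2N\sqrt\delta+2 .$$

The proof is in Appendix A. We use the theorem to bound the entanglement after a block of layers, and then convert this bound into a bound on Kraus ranks.

*Proof of Proposition 1.* Put
$$k_0=(K+\gamma/2)N+2,\qquad k_1=(K+\gamma)N+2,\qquad r=\lceil2^{k_1}\rceil .$$
If $k_1>N$, then $k\ge N$ and there is nothing to prove. So assume $k_1\le N$. A *block* means $\tau_0=\lceil32N/\gamma^2\rceil$ consecutive layers.

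For a fixed initial value $x$ of the classical register, a circuit is an instrument on the $N$ qubits. Its outcome is the final value $x'$. Below, each Kraus operator acts on the $N$ qubits and belongs to one definite $x'$.

*Step 1: one block.* Fix $x$ and a pure input $\psi_{RA^N}$. The mutual information between $R$ and the whole device, including $X$, is at most $2N$ initially and never increases. Hence, the noise in some layer of the block reduces it by at most $2N/\tau_0\le\gamma^2/16$.

Condition on the value of $X$ just before this noise. The reduction is the average of the quantities $\delta$ of the conditional states. By Theorem 1 and concavity of the square root, their average $E_F$ is at most $k_0$. By monotonicity, the same holds at the end of the block, conditioned on $x'$.

Choose optimal decompositions of these final states. Two decompositions of a state are related by a unitary matrix after padding with zero vectors [21]. Applying this matrix to Kraus operators gives Kraus operators of the same map. Thus, the block has Kraus operators $L_y$ such that the vectors $L_y\psi$, weighted by their squared norms, have average entanglement entropy at most $k_0$.

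The Schmidt weights $p_1\ge p_2\ge\cdots$ of a unit vector satisfy $p_i\le1/i$. Its entanglement entropy is therefore at least $k_1\sum_{i>r}p_i$. Split $L_y\psi=u_y+v_y$, where $u_y$ consists of the $r$ largest Schmidt terms. Then
$$\sum_y\|v_y\|^2\le\frac{k_0}{k_1}=1-\frac{\gamma N}{2k_1}\le1-\frac\gamma2 .\tag{2}$$

*Step 2: many blocks.* We claim that the first $j$ blocks have Kraus operators with $L_y\psi=u_y+v_y$, where $u_y$ has Schmidt rank at most $jr$ and
$$\sum_y\|v_y\|^2\le(1-\gamma/2)^j .$$
Step 1 is the case $j=1$.

Given the claim for $j$, apply Step 1 to the next block separately for each $y$. Use the input $v_y/\|v_y\|$ and the classical value belonging to $y$. If $v_y=0$, use any input. This gives Kraus operators $L_{y'|y}$, and the products $L_{y'|y}L_y$ are Kraus operators of the first $j+1$ blocks.

The vector $L_{y'|y}u_y$ has Schmidt rank at most $jr$. Add to it the $r$ largest Schmidt terms of $L_{y'|y}v_y$. The sum has rank at most $(j+1)r$, and (2) bounds what remains. This proves the claim.

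Take $j=m$, and use arbitrary Kraus operators for any remaining layers. For the whole circuit, we obtain $L_y\psi=u_y+v_y$, where $u_y$ has Schmidt rank at most $mr\le2^k$ and
$$\sum_y\|v_y\|^2\le e^{-\gamma m/2}\le\eta^2/4 .$$

*Step 3: a simulation for this input.* Let $\Pi_y$ project onto the support of $u_y$ on the output qubits. Let $\Gamma$ be the instrument that applies $L_y$ and then makes a projective measurement. The projectors are $\Pi_y$ and rank-one projectors summing to $I-\Pi_y$. The classical output of $\Gamma$ is the value $x'$ belonging to $y$. All Kraus operators of $\Gamma$ have rank at most $2^k$.

If a unit vector has weight $e$ outside $\Pi_y$, its fidelity with the measured state is at least $(1-e)^2$. The measurement thus moves it by distance at most $\sqrt{2e}$. Also, $\|(I-\Pi_y)L_y\psi\|\le\|v_y\|$. Averaging over $y$ shows that the outputs of $\Gamma$ and of the circuit on $\psi$ are within distance
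$$\Big(2\sum_y\|v_y\|^2\Big)^{1/2}\le\eta .$$

*Step 4: one simulation for all inputs.* Let $\mathcal G$ be the set of instruments on $N$ qubits with $s$-bit outcomes and Kraus ranks at most $2^k$. This set is convex and compact. For a state $\sigma$ of $N$ qubits, let $F(\Gamma,\sigma)$ be the distance between the outputs of $\Gamma$ and of the circuit on a purification of $\sigma$.

The function $F$ is continuous, and it is convex in $\Gamma$. It is also concave in $\sigma$. To see this, purify $\sum_iq_i\sigma_i$ as $\sum_i\sqrt{q_i}\,|i\rangle|\psi_{\sigma_i}\rangle$ and measure $i$, which cannot increase the distance.

Step 3 gives $\max_\sigma\min_{\Gamma\in\mathcal G}F\le\eta$. By Sion's minimax theorem, a single $\Gamma_x\in\mathcal G$ works for all $\sigma$. The channel that reads $x$ and applies $\Gamma_x$ is then within distance $\eta$ of $QC$.

The Choi matrices of these instruments lie in a real vector space of dimension $2^{4N+s}$. By Carathéodory's theorem for cones, $2^{4N+s}$ Kraus operators of rank at most $2^k$ suffice for each $\Gamma_x$. Recording $x$ and the Kraus index takes $4N+2s$ bits. ∎

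## 5 Conclusion and Future Work

We showed that a sufficiently deep noisy circuit can be simulated with about $K(\mathcal N)$ noiseless qubits per physical qubit. This gives converses for individual computations, including one-pass problems with classical inputs and outputs. With unrestricted gates and sub-exponential depth, they are exact for dephasing and for erasure with probability at most $1/6$.

The main open question is whether $K$ can be replaced by $Q$ in Proposition 1 for every noise. We have not proved this for depolarizing noise, or for erasure probabilities between $1/6$ and $1/2$. A proof may require a measurement that depends on the state in Theorem 1. It would also be interesting to know when the simulation can be made time-efficient.

## Appendix A: Proof of Theorem 1

In Appendices A and B, the letters $A$, $B$, $E$ and $M$ denote all $N$ sites, and $V:A\to BE$ is the dilation of $\mathcal N^{\otimes N}$. Powers of a positive operator are taken on its support.

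For an operator $O$, let $|O\rangle\!\rangle=\sum_jO|j\rangle\otimes|j\rangle$. The two marginals of this vector are $OO^\dagger$ and $(O^\dagger O)^T$. Let $R'$ and $Y$ be copies of $R$ and $A$. For real $t$, define the unit vectors
$$|\Omega\rangle_{RAR'Y}=|\omega_{RA}^{1/2+it}\rangle\!\rangle,\qquad|\Psi\rangle_{AY}=|\omega_A^{1/2+it}\rangle\!\rangle .$$
Marginals involving $B$ or $E$ are taken after $V$ is applied to $A$. The next lemma says that these two purifications look alike on $YE$.

**Lemma 1.** *For every $\delta'>\delta$, there is a real $t$ such that $\Omega_{YE}$ and $\Psi_{YE}$ are within distance $\sqrt{\delta'}$.*

The lemma is proved in Appendix B.

*Proof of Theorem 1.* Fix a single-qubit measurement $\mathcal M$, and write $\alpha=\alpha(\mathcal M)$ and $\beta=\beta(\mathcal M)$. We replace one site at a time, as in [22]. For any state on $YA$,
$$S(M|Y)-S(E|Y)=\sum_{i=1}^N\big[S(M_i|YM_{<i}E_{>i})-S(E_i|YM_{<i}E_{>i})\big]\le N\alpha .$$
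In the same way, $S(B)-S(M)\le N\beta$. Adding the two inequalities and rearranging gives
$$S(Y|M)\le S(Y|E)-\big[S(B)-S(E)\big]+N(\alpha+\beta).\tag{3}$$

Taking $Y$ trivial in (3) shows that $I_c(\mathcal N^{\otimes N})\le N(\alpha+\beta)$. Hence,
$$K(\mathcal N)\ge Q(\mathcal N)\ge0.\tag{4}$$
Since $E_F(\omega)\le N$, the theorem is trivial for $\delta\ge1$. So let $\delta<\delta'<1$, and choose $t$ by Lemma 1.

The marginal of $\Omega$ on $R'Y$ is $\omega^T$, the complex conjugate of $\omega$. It has the same entanglement of formation as $\omega$. Measuring $A$ with $\mathcal M^{\otimes N}$ decomposes this marginal into an ensemble. The $E_F$ of each member is at most the entropy of its marginal on $Y$. By convexity,
$$E_F(\omega)\le S(Y|M)_\Omega .\tag{5}$$

The state $\Psi_{BEY}$ is pure, so $S(Y|E)_\Psi=S(B)-S(E)$. The right side is the same for $\Psi$ and $\Omega$, since both have marginal $\omega_A$.

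By [23], two states at distance at most $e\le1$ have values of $S(Y|E)$ that differ by at most
$$2e\log\dim Y+(1+e)\,h_2\Big(\frac e{1+e}\Big).$$
Lemma 1 therefore gives
$$S(Y|E)_\Omega\le S(B)-S(E)+2N\sqrt{\delta'}+2.\tag{6}$$

Apply (3) to $\Omega_{YA}$, and combine it with (5) and (6). We get
$$E_F(\omega)\le N(\alpha+\beta)+2N\sqrt{\delta'}+2 .$$
Let $\delta'\downarrow\delta$, and take the infimum over $\mathcal M$. ∎

## Appendix B: Proof of Lemma 1

Let $\rho_{RBE}=V\omega_{RA}V^\dagger$, so that $\delta=I(R:E|B)_\rho$. Following [16, 17], consider
$$\varphi(z)=\operatorname{Tr}\big[\rho_{RBE}^{1-z}\,\rho_{RB}^{z}\,\rho_B^{-z}\,\rho_{BE}^{z}\big].$$
This function is entire and is bounded on the strip $0\le\operatorname{Re}z\le1/2$.

The support projector of each marginal acts as the identity on the support of $\rho_{RBE}$. Hence $\varphi(0)=1$, and
$$\varphi'(0)=\operatorname{Tr}\big[\rho_{RBE}(-\ln\rho_{RBE}+\ln\rho_{RB}-\ln\rho_B+\ln\rho_{BE})\big]=-\delta\ln2 .$$

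On the imaginary axis, the first factor in $\varphi$ has trace norm one and the others are contractions. So $|\varphi|\le1$ there. Let $\mu=\sup_t|\varphi(1/2+it)|$. The three-lines theorem gives $|\varphi(x)|\le\mu^{2x}$ for $0<x<1/2$. Taking logarithms, dividing by $x$ and letting $x\downarrow0$ yields
$$\mu^2\ge2^{-\delta}\ge1-\delta .$$
We can thus choose $z=1/2+it$ with $|\varphi(z)|^2\ge1-\delta'$.

Define $W:B\to RBR'$ by
$$W|b\rangle=\sum_j\big(\rho_{RB}^z\rho_B^{-z}\,|j\rangle_R|b\rangle\big)\otimes|j\rangle_{R'} .$$
Then $W^\dagger W=\rho_B^{-\bar z}\rho_B\,\rho_B^{-z}$ is the support projector of $\rho_B$. So $WV|\Psi\rangle$ is a unit vector. Its marginal on $YE$ is $\Psi_{YE}$, because $W$ acts on $B$ alone.

Using $\bar z=1-z$, we compute
$$\langle\Omega|V^\dagger WV|\Psi\rangle=\operatorname{Tr}\big[\omega_{RA}^{1-z}\,V^\dagger\rho_{RB}^z\rho_B^{-z}V\,\omega_A^z\big]=\varphi(z).$$
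The pure states $V|\Omega\rangle$ and $WV|\Psi\rangle$ are therefore at distance $\sqrt{1-|\varphi(z)|^2}\le\sqrt{\delta'}$. Tracing out $RBR'$ proves the lemma. ∎

## Appendix C: Proof of Proposition 2

The inequality $K\ge Q$ is (4). In this appendix, $A$, $B$, $E$ and $M$ denote single sites.

### C.1 Dephasing

Consider any channel, in any dimension, with a dilation of the form $|j\rangle\mapsto|j\rangle_B|\theta_j\rangle_E$. Let $\mathcal M$ measure $j$.

The register $M$ is obtained from $B$ by complete dephasing, which is a unital channel. Hence $S(B|C)\le S(M|C)$, and $\beta\le0$.

The system $E$ can be prepared from $M$ by appending the pure state $\theta_j$. In the resulting joint state,
$$S(M|C)-S(E|C)=S(M|EC)\le S(M|E)=S(M)-S(E).$$
The last expression is the coherent information of a diagonal input. Thus $K\le I_c\le Q$, and all three are equal. For phase flips, their value is the known capacity $1-h_2(p)$. This proves (i).

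### C.2 Two estimates

From here on, entropies are in nats. For $a,b>0$, let
$$\ell(a,b)=\int_0^\infty\frac{dt}{(a+t)(b+t)}=\frac{\ln a-\ln b}{a-b}.$$
This function is symmetric, decreasing in each argument and homogeneous of degree $-1$. It satisfies
$$\max\{1,\ln(1/x)\}\le\ell(x,1)\le1+\ln(1/x),\qquad0<x\le1.\tag{7}$$

For $\sigma>0$ with eigenvalues $a_i$ and Hermitian $\Delta$, put $\|\Delta\|_\sigma^2=\sum_{ij}|\Delta_{ij}|^2\ell(a_i,a_j)$ in an eigenbasis of $\sigma$. As a function of $\sigma$, this quantity is decreasing in the operator order and is convex [24].

Let $u(t)=\operatorname{Tr}[(\sigma+t\Delta)(\ln(\sigma+t\Delta)-\ln\sigma)]$. Then $u(0)=0$, $u'(0)=\operatorname{Tr}\Delta$ and $u''(t)=\|\Delta\|^2_{\sigma+t\Delta}$. We use Taylor's formula in two ways, in the manner of [25].

First, if $\rho=\sigma+\Delta$ and $\sigma$ are states, then $\sigma+t\Delta\ge(1-t)\sigma$. So
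$$D(\rho\|\sigma)=\int_0^1(1-t)u''(t)\,dt\le\|\rho-\sigma\|^2_\sigma.\tag{8}$$
Second, if $-\sigma\le\Delta\le\sigma$, convexity gives
$$u(1)+u(-1)=\int_0^1(1-t)\big[u''(t)+u''(-t)\big]dt\ge\|\Delta\|_\sigma^2.\tag{9}$$

Now take a state $\rho_{CA}$, and restrict $C$ to the support of $\rho_C$. With $P$ ranging over the three Pauli matrices, write
$$\rho_{CA}=\tfrac12\Big(\rho_C\otimes I+\sum_P\Delta_P\otimes P\Big),\qquad\chi=\sum_P\|\Delta_P\|^2_{\rho_C}.$$
Positivity gives $-\rho_C\le\Delta_P\le\rho_C$. Let $D_A=\ln2-S(A|C)=D(\rho_{CA}\|\rho_C\otimes I/2)$.

Let $\mathcal M_6$ measure a uniformly random Pauli matrix, and record both the matrix and the result. The unnormalized conditional states of $C$ are $(\rho_C\pm\Delta_P)/6$. Let $D_M=\ln6-S(M|C)$. Then (8) and (9) give
$$D_A\le\chi\le6D_M.\tag{10}$$

### C.3 Erasure

Take $\mathcal M=\mathcal M_6$. The uncertainty relation with quantum memory [26] states that
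$$S(P|C)+S(P'|C)\ge\ln2+S(A|C)$$
for measurements of two distinct Pauli matrices. Averaging over the three pairs gives $D_M\le D_A/2$. Together with (10), this shows that for $p\le1/6$,
$$pD_A\le D_M\le(1-p)D_A .$$

Let $h$ be the entropy of the erasure flag. Then $S(E|C)=h+pS(A|C)$ and $S(B|C)=h+(1-p)S(A|C)$. It follows that
$$\alpha\le\ln6-h-p\ln2,\qquad\beta\le h+(1-p)\ln2-\ln6 .$$
The sum is $(1-2p)\ln2$, which is the capacity of the erasure channel. This proves (ii).

### C.4 Weak noise

Since $K$ is bounded over qubit channels, it is enough to treat small $p$. All error terms below are uniform in the channel and in $\rho_{CA}$.

Write $\operatorname{tr}=\frac12\operatorname{Tr}$. Choose Kraus operators $F_\mu=\sqrt{\lambda_\mu}\,U_\mu$ with $\operatorname{tr}(U_\mu^\dagger U_\nu)=\delta_{\mu\nu}$. Here the $\lambda_\mu$ are the at most four positive eigenvalues of the Choi state. The largest satisfies $\lambda_0\ge1-p$.

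We have $\|U_\mu\|^2\le2$, and hence $\|I-F_0^\dagger F_0\|\le2p$. By the polar decomposition of $F_0$, the channel $\mathcal N$ is within $O(p)$ of a unitary channel.

On the input $I/2$, the state of $E$ is $\lambda=\operatorname{diag}(\lambda_\mu)$, and the state of $B$ is $I/2+O(p)$. Therefore
$$Q\ge\ln2-S(\lambda)-O(p^2).\tag{11}$$

Take $\mathcal M=\mathcal M_6\circ\mathcal N$. Data processing for the relative entropy gives $\ln6-S(M|C)\le\ln2-S(B|C)$. So $\beta\le\ln2-\ln6$. By (11), it remains to show that
$$S(M|C)-S(E|C)\le\ln6-S(\lambda)+O(p^{7/6}).\tag{12}$$

*The measurement.* The Pauli coefficients of $\rho_{CB}$ are $t_P\rho_C+\sum_{P'}\Theta_{PP'}\Delta_{P'}$. Here $|t|=O(p)$, and $\Theta$ is within $O(p)$ of an orthogonal matrix. Let $\chi_B$ be the analogue of $\chi$ for $\rho_{CB}$. Since $\|\rho_C\|_{\rho_C}=1$, we have $\sqrt{\chi_B}\ge(1-O(p))\sqrt\chi-O(p)$. Hence $\chi_B\ge(1-O(\sqrt p))\chi-O(p^{3/2})$. Applying (10) to $\rho_{CB}$ gives
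$$S(M|C)\le\ln6-\big(\tfrac16-o(1)\big)\chi+O(p^{3/2}).\tag{13}$$

*The environment.* Let $D_E=D(\rho_{CE}\|\rho_C\otimes\lambda)$ and $J=\sum_\mu F_\mu^\dagger F_\mu\ln\lambda_\mu$. Then
$$-S(E|C)=D_E-S(\lambda)+\operatorname{Tr}[(\rho_A-I/2)J].$$
We have $\|J\|\le2S(\lambda)=O(p\ln(1/p))$. By Cauchy–Schwarz, $\|\rho_A-I/2\|_1^2=\sum_P(\operatorname{Tr}\Delta_P)^2\le\chi$. So the last term is at most $\sqrt p\,\chi+\|J\|^2/\sqrt p$, and
$$-S(E|C)\le D_E-S(\lambda)+o(1)\chi+O(p^{7/6}).\tag{14}$$

Let $a_i$ be the eigenvalues of $\rho_C$. In its eigenbasis, put $G_{ij}=\sum_P(\Delta_P)_{ij}P$ and $q_{ij}=\operatorname{tr}(G_{ij}^\dagger G_{ij})$. Then $\chi=\sum_{ij}q_{ij}\ell(a_i,a_j)$. By (8) and the homogeneity of $\ell$,
$$D_E\le\sum_{ij}\sum_{\mu\nu}\big|\operatorname{tr}(U_\mu G_{ij}U_\nu^\dagger)\big|^2\,\ell(a_i/\lambda_\nu,\,a_j/\lambda_\mu).$$

Bessel's inequality gives $\sum_\nu|\operatorname{tr}(U_\mu G_{ij}U_\nu^\dagger)|^2\le\|U_\mu\|^2q_{ij}$, and likewise with $\mu$ and $\nu$ exchanged. We split the sum into three parts.

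- The terms with $\mu,\nu\ge1$ contribute at most $6p\chi$, because $\lambda_\mu,\lambda_\nu\le p$.
- The terms with $\mu=\nu=0$ contribute $O(p^2)\chi$, because $G_{ij}$ is traceless and $U_0^\dagger U_0=I+O(p)$.
- For the remaining terms, we use $\|U_0\|^2\le1/(1-p)$.

This gives
$$D_E\le O(p)\chi+\frac1{1-p}\sum_{ij}q_{ij}\big[\ell(a_i/p,a_j)+\ell(a_i,a_j/p)\big].\tag{15}$$

Fix $i,j$. Let $a=\min(a_i,a_j)$, $b=\max(a_i,a_j)$ and $x=a/b$. The bracket in (15) equals $\ell(a/p,b)+\ell(a,b/p)$. By (7),
$$\ell(a,b/p)\le p\big(2+\ln(1/p)\big)\ell(a,b)=o(1)\,\ell(a,b).$$
We bound the other term using (7) in three ranges.

- If $x\ge\sqrt p$, then $\ell(a/p,b)\le\ell(p^{-1/2},1)/b=o(1)\,\ell(a,b)$.
- If $p^{13/11}\le x<\sqrt p$, then $\ell(x/p,1)\le1+\max\{0,\ln(p/x)\}\le1+\frac2{13}\ln(1/x)$. So $\ell(a/p,b)\le(\frac2{13}+o(1))\,\ell(a,b)$.
- If $x<p^{13/11}$, then $\ell(a/p,b)\le x(1+\ln(1/x))/a=O(p^{7/6})/a$.

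To sum over the last range, note that $-\rho_C\le\Delta_P\le\rho_C$ implies $\Delta_P\rho_C^{-1}\Delta_P\le\rho_C$. Hence
$$\sum_{ij}\frac{q_{ij}}{\min(a_i,a_j)}\le2\sum_P\operatorname{Tr}[\Delta_P\rho_C^{-1}\Delta_P]\le6 .$$
Substituting these bounds in (15) yields
$$D_E\le\big(\tfrac2{13}+o(1)\big)\chi+O(p^{7/6}).$$

Now add (13) and (14). Since $2/13<1/6$, the coefficient of $\chi$ is negative for small $p$. This proves (12), and hence (iii). ∎

## Appendix D: Proofs of the Corollaries

We use the coding theorem with exponentially small error [27]. For every rate below $Q(\mathcal N)$, there are encoders and decoders for $\mathcal N^{\otimes N}$ at that rate whose distance from the identity channel is $2^{-\Omega(N)}$.

Consequently, a noiseless circuit with $(1+o(1))d$ qubits and depth $2^{o(d)}$ can be run on $(1/Q+o(1))d$ noisy qubits with error $o(1)$. Each layer decodes, applies the noiseless operation and encodes again.

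*Proof of Corollary 1.* For the upper bound, take a channel of width $w_{\epsilon/2}(f_d)$ within distance $\epsilon/2$ of $f_d$. Factor it through that many qubits and a classical register. Use the two factors in $\mathcal E$ and $\mathcal D$, and protect the qubits as above.

For the lower bound, it is enough to consider those $d$ with $N(d)\le d/K$. Fix $\gamma\in(0,1]$ and $0<\eta<1-\epsilon$. For large $d$, we have $D\ge\tau$, because $D/d\to\infty$. Proposition 1 then gives
$$w_{\epsilon+\eta}(f_d)\le(K+\gamma)N(d)+O(1).$$
Divide by $d$, let $d\to\infty$, and then let $\gamma\downarrow0$. ∎

*Proof of Corollary 2.* Use Proposition 1 with $\gamma=1/N$ and error $\eta/D$. Then $\tau=O(N^4\ln(2D/\eta))$, and $k$ is as claimed. Divide the computation into windows of $\tau$ layers and a shorter final part.

For each window and each string of symbols read in it, fix an approximating channel. Write this channel as a compression to $k$ qubits and $4N+2s$ bits, followed by a decompression. Replacing all windows changes the output by distance at most $\eta$.

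The noiseless circuit stores the compressed registers and the symbols of the previous and current windows. When a window ends, it uses one layer to apply the previous decompression and the current compression. For the first window, it prepares the initial state instead of decompressing. At the end, it decompresses, applies the final part exactly, and measures.

Between layers, it keeps $k$ qubits and $4N+2s+2\tau\lceil\log|\Sigma|\rceil$ bits. ∎

*Proof of Corollary 3.* The upper bound follows by protecting the circuit in condition (a).

For the lower bound, again consider those $d$ with $N(d)\le d/K$. Corollary 2 with $\eta=1/15$ gives a noiseless circuit with error $2/5$, polynomially many bits and $KN(d)+O(\log d)$ qubits. By condition (b), this number exceeds $(1-\theta)d$ for every $\theta>0$ and all large $d$. ∎

## References

[1] D. Gottesman. Fault-tolerant quantum computation with constant overhead. *Quantum Inf. Comput.* 14, 2014.

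[2] O. Fawzi, A. Grospellier and A. Leverrier. Constant overhead quantum fault-tolerance with quantum expander codes. *FOCS*, 2018.

[3] O. Fawzi, A. Müller-Hermes and A. Shayeghi. A lower bound on the space overhead of fault-tolerant quantum computation. *ITCS*, 2022. arXiv:2202.00119.

[4] Uthirakalyani G, A. K. Nayak and A. Chatterjee. A converse for fault-tolerant quantum computation. *Quantum* 7, 2023. arXiv:2211.00697.

[5] Uthirakalyani G, A. K. Nayak, A. Chatterjee and L. R. Varshney. Limits of fault-tolerance on resource-constrained quantum circuits for classical problems. arXiv:2301.02158.

[6] K. Bharti, T. Haug and A. Tanggara. Fault-tolerant quantum computation cannot be achieved with constant spacetime overhead. arXiv:2608.26272.

[7] H.-C. Cheng and M. Tomamichel. No information transmission through quantum channels above capacity. arXiv:2609.08998.

[8] S. Beigi and M. Tomamichel. Strong converses for quantum channel capacities from blowing-up lemmata. arXiv:2609.11771.

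[9] M. Berta, F. G. S. L. Brandão, M. Christandl and S. Wehner. Entanglement cost of quantum channels. *IEEE Trans. Inf. Theory* 59, 2013.

[10] M. M. Wilde. Entanglement cost and quantum channel simulation. *Phys. Rev. A* 98, 2018.

[11] O. Fawzi, M. Rahaman and M. Taheri. Capacities of quantum Markovian noise for large times. arXiv:2408.00116.

[12] S. Singh and N. Datta. Capacities of highly Markovian divisible quantum channels. arXiv:2504.10436.

[13] P. Hayden, R. Jozsa, D. Petz and A. Winter. Structure of states which satisfy strong subadditivity of quantum entropy with equality. *Commun. Math. Phys.* 246, 2004.

[14] M. Christandl, N. Schuch and A. Winter. Entanglement of the antisymmetric state. *Commun. Math. Phys.* 311, 2012.

[15] S. Dutta and T. Faulkner. A canonical purification for the entanglement wedge cross-section. *JHEP*, 2021.

[16] M. M. Wilde. Recoverability in quantum information theory. *Proc. R. Soc. A* 471, 2015.

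[17] M. Junge, R. Renner, D. Sutter, M. M. Wilde and A. Winter. Universal recovery maps and approximate sufficiency of quantum relative entropy. *Ann. Henri Poincaré* 19, 2018.

[18] F. Le Gall. Exponential separation of quantum and classical online space complexity. arXiv:quant-ph/0606066.

[19] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.

[20] C. H. Bennett, D. P. DiVincenzo, J. A. Smolin and W. K. Wootters. Mixed-state entanglement and quantum error correction. *Phys. Rev. A* 54, 1996.

[21] L. P. Hughston, R. Jozsa and W. K. Wootters. A complete classification of quantum ensembles having a given density matrix. *Phys. Lett. A* 183, 1993.

[22] D. Leung and G. Smith. Continuity of quantum channel capacities. *Commun. Math. Phys.* 292, 2009.

[23] A. Winter. Tight uniform continuity bounds for quantum entropies. *Commun. Math. Phys.* 347, 2016.

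[24] E. H. Lieb. Convex trace functions and the Wigner–Yanase–Dyson conjecture. *Adv. Math.* 11, 1973.

[25] L. Gao and C. Rouzé. Complete entropic inequalities for quantum Markov chains. *Arch. Ration. Mech. Anal.* 245, 2022.

[26] M. Berta, M. Christandl, R. Colbeck, J. M. Renes and R. Renner. The uncertainty principle in the presence of quantum memory. *Nature Physics* 6, 2010.

[27] D. Kretschmann and R. F. Werner. Tema con variazioni: quantum channel capacity. *New J. Phys.* 6, 2004.
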